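\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs,enumerate}

\newcommand{\push}{\triangleright}
\newcommand{\pull}{\triangleleft}
\newcommand{\pp}{\Diamond}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\syn}{\mathsf{syn}}
\newcommand{\asy}{\mathsf{asy}}
\newcommand{\sw}{\langle e|f\rangle}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}

\begin{document}

\title{Which Call Type Tells More?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Epistemic Gossip on Arbitrary Networks with Partially Observed Calls}
\institute{}
\maketitle

\begin{abstract}
Apt, Grossi and van der Hoek classified by inclusion the indistinguishability relations of 18 types of calls in epistemic gossip, assuming that everybody can call everybody. We extend this classification to every fixed directed network and to every memoryless notion of privacy, given by an equivalence relation that specifies which calls an outsider confuses with each other or with silence. Inclusion between two call types is characterised by explicit conditions on the paths of the network. When it fails for $n$ agents, it fails on two sequences of fewer than $4n$ calls that differ in one call. We deduce that deciding inclusion is coNP-complete, while for the 18 original types it takes polynomial time. On connected undirected networks these 18 types form exactly five preorders, two of which were known.
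\end{abstract}

\section{Introduction}

Gossiping is the spreading of secrets through a group by calls between two agents at a time. The classical literature, surveyed in \cite{HHL}, asks how many calls are needed on a given network. In \emph{epistemic} gossip \cite{ADGH,AGH16} the agents choose their calls on the basis of what they know. An agent's knowledge is determined by which call sequences she can tell apart. This depends on what she notices of the calls of others (\emph{privacy}), on which way the secrets travel in a call (\emph{direction}), and on whether she sees her partner's secrets before or after merging them with her own (\emph{observance}).

\paragraph{Background}

Apt, Grossi and van der Hoek \cite{AGH} isolated these three parameters. Three degrees of privacy, three directions and two levels of observance yield 18 call types, and their main result, Theorem~1 of \cite{AGH}, determines all inclusions between the corresponding indistinguishability relations. The outcome is one preorder for three agents and another for more than three. The theorem concerns the complete network. In their conclusions the authors suggest considering further notions of privacy, for instance one that hides the caller but not the callee.

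Van Ditmarsch, van der Hoek and Kuijer \cite{DHK} later compared such variants of gossip through the formulas they validate, and gave decision procedures and complete proof systems for them. Incomplete networks have been studied mainly with regard to the correctness of protocols \cite{AGH16,AW19,DEPRS}. Other work changes the indistinguishability relations to account for knowledge of the protocol \cite{DGKP} or for errors \cite{CDF}. We are not aware of a classification of the relations themselves beyond that of \cite{AGH}.

\paragraph{Contributions}

We remove two restrictions of that classification at once. The network may be any directed graph. The privacy may be any equivalence relation on the set consisting of the calls of other agents and the empty sequence. As in \cite{AGH}, all calls in a sequence have the same direction and observance.

Theorem~\ref{thm:main} gives a necessary and sufficient condition for the inclusion between any two such call types. It also shows that every non-inclusion has a witness of linear length in which one call is replaced or deleted. On the complete network the non-inclusions follow from fixed examples with at most four agents. On other networks the calls used in these examples may be missing, and new inclusions arise. For instance, push-pull calls can be at least as informative as push calls even under full privacy, which never happens in \cite{AGH}.

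The theorem of \cite{AGH} is a special case of Corollary~\ref{cor:complete}, which also covers anonymous callers. Corollary~\ref{cor:five} lists the five preorders that the 18 types form on connected undirected networks. Proposition~\ref{prop:complexity} shows that inclusion is coNP-complete, already when a single call is hidden, and is decidable in polynomial time for the 18 types.

\paragraph{Paper outline}

Section~\ref{sec:networks} introduces networks and call types. Section~\ref{sec:relations} defines the indistinguishability relations and the paths used to compare them. Section~\ref{sec:class} states and proves the classification, Section~\ref{sec:appl} applies it, and Section~\ref{sec:concl} lists some questions that remain.

\section{Gossip on Networks}\label{sec:networks}

\subsection{Networks}

There are $n$ agents, each of whom initially holds only her own secret. The secrets of agents $a$ and $x$ are written $A$ and $X$. A \bfe{call} is an ordered pair $xy$ of distinct agents, the caller and the callee. It \emph{joins} $x$ and $y$, and its \emph{reverse} is $yx$. A \bfe{network} is a set $N$ of calls. It is \emph{symmetric}, or undirected, if it is closed under reversal. We write $G$ for the undirected multigraph on the agents with one edge for each call of $N$.

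From now on all calls belong to $N$. Call sequences are finite, they are concatenated by juxtaposition, and $\epsilon$ is the empty one. We fix an agent $a$, whose knowledge we study. The calls involving $a$ are her \bfe{own} calls. The others are \bfe{external}, and $H$ denotes their set.

\subsection{Call types}

A \bfe{call type} is a triple $\tau=(\pi,d,o)$ with the following components.

\begin{itemize}
\item The \bfe{privacy} $\pi$ is an equivalence relation on $H\cup\{\epsilon\}$. Agent $a$ cannot tell equivalent calls apart, and she does not notice those equivalent to $\epsilon$.

\item The \bfe{direction} $d$ is $\push$ (push), $\pull$ (pull) or $\pp$ (push-pull). The call $xy$ \emph{$d$-sends} from $x$ to $y$ if $d\in\{\push,\pp\}$, and from $y$ to $x$ if $d\in\{\pull,\pp\}$. A receiver adds all secrets of the sender to her own.

\item The \bfe{observance} $o$ is $\alpha$ or $\beta$. At each call that $d$-sends from an agent $b$ to $a$, agent $a$ makes an \bfe{observation}. For $\beta$ it is the set of secrets held by $b$ just before the call. For $\alpha$ it is the union of this set with her own.
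\end{itemize}

The three privacy degrees of \cite{AGH} are the identity relation $\obs$, the relation $\syn$ that identifies all external calls and keeps $\epsilon$ apart, and the universal relation $\asy$. We call them, and the resulting 18 types, \bfe{standard}.

\section{Views and Routes}\label{sec:relations}

\subsection{The indistinguishability relations}

The \bfe{$\pi$-skeleton} of a call sequence is obtained by deleting the calls equivalent to $\epsilon$ and replacing the other external calls by their $\pi$-classes. Own calls are kept. The \bfe{$\tau$-view} of a sequence consists of its $\pi$-skeleton and the list of the observations made along it.

\begin{definition}
We write $u\sim^\tau_a v$ if the call sequences $u$ and $v$ have the same $\tau$-view, and $\tau_1\subseteq\tau_2$ if ${\sim^{\tau_1}_a}\subseteq{\sim^{\tau_2}_a}$.
\end{definition}

The use of views follows Apt and Wojtczak \cite{AW16}. For a standard type, $\sim^\tau_a$ is the inductively defined relation of \cite{AGH}, restricted to the sequences over $N$. Indeed, each rule there preserves equality of views, and two sequences with equal views can be built by these rules from left to right. As in \cite{AGH}, a call keeps its caller and callee when types with different directions are compared.

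\subsection{Paths and two basic facts}

A \bfe{$d$-path} from $x_0$ to $x_k$, where $k\ge0$, consists of distinct agents $x_0,\dots,x_k$ and calls $e_1,\dots,e_k$ such that $e_i$ $d$-sends from $x_{i-1}$ to $x_i$. We also use it as the call sequence $e_1\dots e_k$. The part of $P$ from $p$ to $q$ is written $P[p,q]$. A \bfe{$d$-route} is a $d$-path from an agent $x\neq a$ to $a$. It goes \emph{via $b$} if $b$ immediately precedes $a$ on it. The $\pp$-paths are the paths of $G$, and we call $\pp$-paths and $\pp$-routes simply \emph{paths} and \emph{routes}.

A sequence \bfe{$d$-carries} $X$ to $y$ if $y$ holds $X$ after the sequence is executed with direction $d$ from the initial situation. It $d$-carries $X$ to a set of agents if it does so to some member of the set. The following is folklore.

\begin{note}\label{note:paths}
A sequence $d$-carries $X$ to $y\ne x$ iff it has a $d$-path from $x$ to $y$ as a (not necessarily contiguous) subsequence. This path can be chosen to end with the call in which $y$ first obtains $X$.
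\end{note}
\begin{proof}
Such a path clearly delivers $X$. Conversely, starting from $y$, trace back the calls in which each agent first obtained $X$. \qed
\end{proof}

Now fix two types $\tau_1=(\pi_1,d_1,o_1)$ and $\tau_2=(\pi_2,d_2,o_2)$. The next notions refer to the privacy of the first and the direction of the second.

\begin{definition}\label{def:critical}
\mbox{}
\begin{enumerate}[(i)]
\item A \bfe{substitute} of an external call $e$ is an element $f\ne e$ of its $\pi_1$-class, where for $d_2=\pp$ we also require that $f$ is not the reverse of $e$. A call is \bfe{uncertain} if it has a substitute. All other calls, including the own calls, are \bfe{certain}. A route is uncertain if it contains an uncertain call.

\item A pair $(x,b)$ is \bfe{critical} if there is an uncertain $d_2$-route from $x$ via $b$. It is \bfe{fed} if, in addition, some call $d_2$-sends from $a$ to $x$.

\item A $d_2$-route $P_1eP_2c$ is \bfe{fragile at $(e,f)$} if $f$ is a substitute of the call $e$ that does not $d_2$-send from an agent of $P_1$ to an agent of $P_2$. It is \bfe{fragile} if this holds for some $e$ and $f$.
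\end{enumerate}
\end{definition}

In (iii), $c$ is the last call, and each of $P_1$ and $P_2$ may consist of a single agent. If this route leads from $x$ via $b$ and is fragile at $(e,f)$, then $P_1fP_2c$ $d_2$-carries $X$ neither to $b$ nor to $a$. The agents $x$, $b$, $a$ of a critical pair are distinct, and a substitute other than $\epsilon$ is itself uncertain. Further, two sequences with the same $\pi_1$-skeleton contain the same certain calls in the same order, up to reversals of external calls if $d_2=\pp$.

\begin{note}\label{note:short}
A shortest uncertain $d_2$-route from $x$ via $b$ is fragile. If $eP_2c$ is shortest among the $d_2$-routes from $x$ via $b$ that begin with an uncertain call, then it is fragile at $(e,f)$ for every substitute $f$ of $e$.
\end{note}
\begin{proof}
Let $e$ be an uncertain call that leads from $p$ to $q$ on the route, and let $f$ be a substitute of it. Then $f$ does not $d_2$-send from $p$ to $q$. So if the route is not fragile at $(e,f)$, the uncertain call $f$ can replace a part of it that contains $e$ and at least one more call. This contradicts minimality in both cases. \qed
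\end{proof}

\section{Classification on Arbitrary Networks}\label{sec:class}

Put $T_b=\{a,b\}$ if $o_2=\alpha$, and $T_b=\{b\}$ if $o_2=\beta$. So a $\tau_2$-observation at a call with $b$ is the set of secrets held by the members of $T_b$ before that call.

Let $(x,b)$ be critical. A path $R$ from $x$ to $b$ is \bfe{harmless} if its last call is an own call and the following holds for every uncertain $d_2$-route from $x$ via $b$, where $r$ is the agent immediately preceding $b$ on the route: the call of the route from $r$ to $b$ is certain, and $R$ $d_2$-carries $X$ to $r$.

The classification uses three conditions.

\begin{description}
\item[(S)] No critical pair is fed, and for each critical pair $(x,b)$ every $d_1$-route from $x$ passes through $b$.
\item[(F)] Every fragile route is a $d_1$-route.
\item[(B)] For each critical pair $(x,b)$ and each path $R$ from $x$ to $b$, either $R$ $d_2$-carries $X$ to $T_b$, or $o_1=\beta$ and $R$ is harmless.
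\end{description}

\begin{theorem}\label{thm:main}
For every network, every agent $a$ and all call types $\tau_1=(\pi_1,d_1,o_1)$ and $\tau_2=(\pi_2,d_2,o_2)$, we have $\tau_1\subseteq\tau_2$ iff $\pi_1\subseteq\pi_2$ and the condition given in Table~\ref{tab:main} holds.

If $\tau_1\not\subseteq\tau_2$, then there are sequences $u$ and $v$ of fewer than $4n$ calls, differing by the replacement or deletion of one call, such that $u\sim^{\tau_1}_a v$ and $u\not\sim^{\tau_2}_a v$.
\end{theorem}

\begin{table}[htb]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Directions & $(o_1,o_2)\ne(\alpha,\beta)$ & $(o_1,o_2)=(\alpha,\beta)$\\
\midrule
$d_1=d_2$ & no condition & (S)\\
$\{d_1,d_2\}=\{\push,\pull\}$ & no pair is critical & no pair is critical\\
$d_1\ne\pp$, $d_2=\pp$ & (F) & (F) and (S)\\
$d_1=\pp$, $d_2\neq\pp$ & (B) & (B)\\
\bottomrule
\end{tabular}
\medskip
\caption{Conditions for $\tau_1\subseteq\tau_2$, given $\pi_1\subseteq\pi_2$}\label{tab:main}
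\end{table}

The following examples show the roles of $T_b$, of fragility and of harmlessness.

\begin{example}
Let $N=\{xy,xz,ya,za\}$, $\pi_1=\asy$ and $d_2=\push$. The critical pairs are $(x,y)$ and $(x,z)$. The path $xz,za,ya$ from $x$ to $y$ $\push$-carries $X$ to $a$ but not to $y$, and it is not harmless. The situation for $z$ is symmetric. So $(\asy,\pp,\alpha)\subseteq(\asy,\push,\alpha)$, whereas $(\asy,\pp,\beta)\not\subseteq(\asy,\push,\beta)$. \qed
\end{example}

\begin{example}
Let $N=\{yx,xb,yb,ba\}$ and $d_2=\pp$, and let $\pi_1=\pi$ identify only $xb$ and $yb$. The only route that is not a $\push$-route is $yx,yb,ba$, which starts at $x$. It is uncertain, but it is not fragile, since the substitute $xb$ still delivers $X$. Hence $(\pi,\push,\beta)\subseteq(\pi,\pp,\beta)$. With $\asy$ in place of $\pi$ this route is fragile and the inclusion fails. \qed
\end{example}

\begin{example}
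Let $N=\{xr,rb,ba,ar\}$ and $d_2=\push$, and let $\pi_1=\pi$ identify only $xr$ and $\epsilon$. The only critical pair is $(x,b)$. The path $xr,ar,ba$ does not $\push$-carry $X$ to $T_b$, but it is harmless. So for both observances $o$ we have $(\pi,\pp,\beta)\subseteq(\pi,\push,o)$ and $(\pi,\pp,\alpha)\not\subseteq(\pi,\push,o)$. \qed
\end{example}

We prove the theorem in a series of lemmas, first the inclusions and then the non-inclusions.

\subsection{The inclusions}

We begin by locating the first point at which an inclusion breaks down.

\begin{lemma}\label{lem:first}
Suppose that $\pi_1\subseteq\pi_2$, that $\tau_1\not\subseteq\tau_2$, and that no critical pair is fed. Then there are sequences $uc\sim^{\tau_1}_a vc$ and an uncertain $d_2$-route $Pc$ from some $x$ via some $b$, such that $P$ is a subsequence of $u$ and $v$ does not $d_2$-carry $X$ to $T_b$.
\end{lemma}
\begin{proof}
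All executions in this proof use $d_2$. Take two sequences with equal $\tau_1$-views and different $\tau_2$-views. Their $\pi_2$-skeletons agree, so some $\tau_2$-observation differs. Cut both just after the first such observation. This gives $uc\sim^{\tau_1}_a vc$, where $c$ $d_2$-sends from some $b$ to $a$. We may assume that some secret $X$ is carried to $T_b$ by $u$ but not by $v$.

The earlier observations agree, so $a$ holds the same secrets at corresponding own calls of $u$ and $v$, and at their ends. Hence $u$ carries $X$ to $b$, and it contains a $d_2$-path $P$ from $x$ to $b$.

Suppose that $a$ lies on $P$, followed by $y$. Then $y$ receives $X$ from $a$ at the corresponding own call of $v$, too. Since $(y,b)$ is not a fed pair, all calls of $P[y,b]$ are certain. So they follow this own call in $v$ as well, and $v$ carries $X$ to $b$, a contradiction. Thus $Pc$ is a route. It is uncertain, as otherwise $v$ would again carry $X$ to $b$. \qed
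\end{proof}

Fragility concerns the replacement of one call. Under (F) it also controls the replacement of several calls at once.

\begin{lemma}\label{lem:many}
Suppose that $d_1\ne\pp$, $d_2=\pp$ and (F) holds. Let $e_1\dots e_kc$ be a route from $x$ via $b$ that is not a $d_1$-route, and let $(e_i,f_i)\in\pi_1$ for all $i$. Then $f_1\dots f_k$ $\pp$-carries $X$ to $b$.
\end{lemma}
\begin{proof}
Take a counterexample with the least $k$, with the agents $x=x_0,\dots,x_k=b$. Reversing a call does not change its effect under $\pp$, so we may assume that each $f_i$ is either $e_i$ or a substitute of $e_i$. Let $J$ be the set of indices of the second kind. It is nonempty.

By (F) the route is not fragile. So for $i\in J$ the call $f_i$ joins agents $x_{l(i)}$ and $x_{m(i)}$, where $l(i)<i\le m(i)$ and $m(i)-l(i)\ge2$. The route
\[
Q_i=e_1\dots e_{l(i)}\,f_i\,e_{m(i)+1}\dots e_k\,c
\]
is shorter, and the corresponding subsequence of $f_1\dots f_k$ does not carry $X$ to $b$. By the minimality of $k$, $Q_i$ is a $d_1$-route.

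Let $i=\min J$ and $j=\max J$. If $l(j)<i$, then $Q_j[x,b]$ is a subsequence of $f_1\dots f_k$, which is impossible. So $Q_j$ begins with $e_1\dots e_i$, which is therefore a $d_1$-path. If $m(i)=i$, then $Q_i$ ends with $e_{i+1}\dots e_kc$, and the original route is a $d_1$-route, contrary to the assumption. So $m(i)>i$, and
\[
e_i\,e_{i-1}\dots e_{l(i)+1}\,f_i\,e_{m(i)+1}\dots e_k\,c
\]
is a route from $x_i$. It traverses $e_i$ from $x_i$ to $x_{i-1}$, so it is not a $d_1$-route. It is fragile at $(e_i,f_i)$, because $f_i$ does not involve $x_i$. This contradicts (F). \qed
\end{proof}

\begin{lemma}\label{lem:suff}
If $\pi_1\subseteq\pi_2$ and the condition in Table~\ref{tab:main} holds, then $\tau_1\subseteq\tau_2$.
\end{lemma}
\begin{proof}
For a fixed direction, an $\alpha$-observation is the union of $\{A\}$ and all $\beta$-observations up to and including the current one. This settles the case $d_1=d_2$, $(o_1,o_2)\ne(\alpha,\beta)$.

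In the other cases suppose that $\tau_1\not\subseteq\tau_2$. Each time we check that no pair is fed, take $u,v,P,c,x,b$ from Lemma~\ref{lem:first}, and reach a contradiction.

\smallskip\noindent
(a) $d_1=d_2$ and $(o_1,o_2)=(\alpha,\beta)$. By (S) no pair is fed. The last $\alpha$-observation of $uc$ contains $X$, so $vc$ carries $X$ to $a$ and contains a $d_1$-route from $x$. By (S) this route passes through $b$. So $v$ carries $X$ to $b$, a contradiction.

\smallskip\noindent
(b) $\{d_1,d_2\}=\{\push,\pull\}$. No pair is critical, hence none is fed. But Lemma~\ref{lem:first} provides a critical pair.

\smallskip\noindent
(c) $d_1\ne\pp$ and $d_2=\pp$. Suppose that $(y,z)$ is fed, and let $g$ join $y$ and $a$. By Note~\ref{note:short} there is a fragile route $Q$ from $y$ via $z$. Traversing $Q[y,z]$ backwards and then $g$ gives a fragile route from $z$. The two routes use a call in opposite ways, so they are not both $d_1$-routes, contrary to (F). Hence no pair is fed.

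The $\pi_1$-skeletons of $u$ and $v$ agree. So $v$ has a subsequence obtained from $P$ by replacing each call with a $\pi_1$-equivalent element. It does not $\pp$-carry $X$ to $b$, so by Lemma~\ref{lem:many} $Pc$ is a $d_1$-route. Thus the last $\tau_1$-observation of $uc$ is made at $c$ and contains $X$, and the same holds for $vc$.

If $o_1=\beta$, then $v$ $d_1$-carries $X$ to $b$. If $o_1=\alpha$, then $v$ $d_1$-carries $X$ to $\{a,b\}$, and if moreover $o_2=\beta$, then (S) shows as in (a) that it does so to $b$. In all cases $v$ $d_1$-carries, and hence $\pp$-carries, $X$ to $T_b$. This is a contradiction.

\smallskip\noindent
(d) $d_1=\pp$ and $d_2\ne\pp$. If $(y,z)$ is fed, then there is a path through $y,a,z$ that $d_2$-carries the secret of $y$ to nobody else. By (B) it is harmless. So every uncertain $d_2$-route from $y$ via $z$ consists of a certain call from $y$ to $z$ and an own call, which is absurd. Hence no pair is fed.

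The last $\tau_1$-observation of $uc$ contains $X$, so that of $vc$ does too. If $o_1=\alpha$, then $vc$ $\pp$-carries $X$ to $b$ and contains a path from $x$ to $b$. By (B), $vc$ $d_2$-carries $X$ to $T_b$. As $c$ $d_2$-sends only from $b$ to $a$, so does $v$, a contradiction.

If $o_1=\beta$, then $v$ contains a path $R$ from $x$ to $b$ that ends with the call $g$ in which $b$ first obtains $X$ under $\pp$. It does not $d_2$-carry $X$ to $T_b$, so by (B) it is harmless. Thus $g$ joins $a$ and $b$, and the $\tau_1$-observation at $g$ lacks $X$. The same is true at the corresponding call of $u$. So the last call of $P$, say from $r$ to $b$, occurs in $u$ after that call. By harmlessness the last call of $P$ is certain, so it also occurs in $v$ after $g$. By then $R$ has $d_2$-carried $X$ to $r$. Hence $v$ $d_2$-carries $X$ to $b$, a contradiction. \qed
\end{proof}

\subsection{The non-inclusions}

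For $(e,f)\in\pi_1$ we write $s\sw t$ for the pair of sequences $(s\,e\,t,\ s\,f\,t)$. They have the same $\pi_1$-skeleton and the same observations within $s$. The pair is a \bfe{witness} if both sequences have fewer than $4n$ calls and they are related by $\sim^{\tau_1}_a$ but not by $\sim^{\tau_2}_a$. The length bounds below hold because a path has at most $n-1$ calls.

Immediately repeating an external call changes nobody's secrets. So in $s\sw ft$ and in $sf\sw t$ the first sequence acts as the second does, with $e$ inserted. The insertion can affect the spread only of those secrets that the agents of $e$ hold at that moment.

\begin{lemma}\label{lem:nec}
There is a witness in each of the following cases.
\begin{enumerate}[(i)]
\item $\{d_1,d_2\}=\{\push,\pull\}$ and some pair is critical.
\item $d_1\ne\pp$, $d_2=\pp$ and (F) fails.
\item $(o_1,o_2)=(\alpha,\beta)$ and (S) fails, and either $d_1=d_2$, or $d_1\ne\pp=d_2$ and (F) holds.
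\end{enumerate}
\end{lemma}
\begin{proof}
In each case $P=P_1eP_2c$ denotes a $d_2$-route from $x$ via $b$ that is fragile at $(e,f)$.

\smallskip\noindent
$(i)$ Such a route exists by Note~\ref{note:short}. Take $P_1\sw P_2c$. Under $\tau_1$ no observation is made. Under $\tau_2$ the observation at $c$ contains $X$ only in the first sequence.

\smallskip\noindent
$(ii)$ Choose $P$ so that it is not a $d_1$-route. Let $S$ be its longest final part that is a $d_1$-path, possibly just $a$. Then $x$ is not on $S$, and no call of $P$ $d_1$-sends from an agent outside $S$ to an agent of $S$.

If $e$ is not a call of $S$, take $P_1f\sw P_2c$. Under $d_1$ the insertion of $e$ does not affect the agents of $S$. These include $a$, and they include $b$ if an observation is made at $c$. So the $\tau_1$-views agree.

If $e$ is a call of $S$, take $SP_1\sw fP_2c$. Under $d_1$, after $SP_1$ the agents of $e$ hold only secrets of agents of $S$ other than $a$. All of these are held by $b$ already after $S$. So again the $\tau_1$-views agree.

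Under $\pp$ the prefix $S$ does not move $X$. So in both pairs, by fragility, the last $\tau_2$-observation contains $X$ only in the first sequence.

\smallskip\noindent
$(iii)$ Let the critical pair $(x,b)$ violate (S), and take $P$ from Note~\ref{note:short}. By the assumptions $P$ is also a $d_1$-route.

Suppose first that some $d_1$-route $R$ from $x$ avoids $b$. Let $P^-$ be $P$ without its first call, and take
\[
P^-P_1\sw fP_2\,R\,c .
\]
The insertion of $e$ can affect only secrets of agents of $P$. Under $d_1$ agent $a$ holds all of these except $X$ after $P^-$. She obtains $X$ in both sequences at her next call, which is the last call of $R$. So the $\tau_1$-views agree. Under $d_2$ the prefix $P^-$ does not move $X$, and $R$ does not involve $b$. So $b$ holds $X$ before the final call only in the first sequence.

Otherwise $(x,b)$ is fed, by a call $g$. Then $d_2\ne\pp$. Indeed, for $d_1=d_2=\pp$ the call $g$ would be a route from $x$ avoiding $b$, and for $d_1\ne\pp=d_2$ we saw in Lemma~\ref{lem:suff}(c) that (F) excludes fed pairs. So $d_1=d_2\ne\pp$. Take
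\[
P\,g\,P_1\sw fP_2c .
\]
After $P$ agent $a$ holds the secrets of all agents of $P$, so the $\alpha$-observations agree. After $Pg$ the secret $A$ is held only by $a$ and $x$. By fragility the last $\beta$-observation contains $A$ only in the first sequence. \qed
\end{proof}

It remains to treat the last row of Table~\ref{tab:main}. Reversing all calls, in the network and in the privacies, exchanges $\push$ with $\pull$ and leaves $\pp$ unchanged. So in the next two lemmas we assume that $d_1=\pp$ and $d_2=\push$. We say \emph{directed} for $\push$-paths and $\push$-routes, and \emph{pushes} for $\push$-carries. For a given $b$ we write $c$ for the call $ba$.

We first show that it is enough to follow a single secret. Let $x\notin\{a,b\}$. A pair $s\sw t$ of sequences of fewer than $2n$ calls, where $t$ ends with $c$, is an \bfe{$X$-witness} if
\begin{description}
\item[(W1)] no call of $t$ joins $a$ and $x$,
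\item[(W2)] each $\tau_1$-observation within $t$ contains $X$ in both sequences or in neither,
\item[(W3)] the first sequence pushes $X$ to $b$, and the second does not push $X$ to $T_b$.
\end{description}

\begin{lemma}\label{lem:mask}
If there is an $X$-witness, then there is a witness.
\end{lemma}
\begin{proof}
Let $K$ be the component of $a$ in $G-x$, and let $L$ be the component of $x$ in $G-K$. No call joins $K\cup L$ with another agent. Let $z$ be a sequence that runs through a spanning tree of $K$ from the leaves to the root and back, and then does the same for $L$. It has fewer than $2n$ calls. We claim that $zs\sw t$ is a witness.

A path from $x$ to an agent of $K$ begins with a call joining $x$ and $K$, and $z$ contains no such call. So by Note~\ref{note:paths}, in any direction, prefixing $z$ does not change whether an agent of $K$ holds $X$ at a given point. As $a,b\in K$, (W3) implies that the last $\tau_2$-observations differ.

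Under $\pp$, after $z$ each agent of $K$ holds exactly the secrets of $K$, and each agent of $L$ exactly those of $L$. From then on an agent of $K$ holds exactly the secrets of $K\cup L$ if she holds $X$, and exactly those of $K$ otherwise. By (W1) all partners of $a$ in $t$ lie in $K$. So by (W2) the $\tau_1$-observations agree. \qed
\end{proof}

\begin{lemma}\label{lem:B}
If there is no $X$-witness for any $x$ and $b$, then (B) holds.
\end{lemma}
\begin{proof}
Call $(x,b)$ \emph{strongly critical} if some directed route from $x$ via $b$ begins with an uncertain call, and call a shortest such route \emph{minimal}. Throughout, $f$ is a substitute of the call named $e$. Conditions (W1) and (W2) hold whenever the final $c$ is the only own call of $t$ and, under $\pp$, agent $b$ holds $X$ before it in both sequences. For such pairs we discuss only (W3).

\medskip\noindent
\emph{Step 1. If $(x,b)$ is strongly critical, then every path from $x$ to $b$ that avoids $a$ is directed.}

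Take a counterexample $R$ that is shortest over all strongly critical pairs. Let $R'$ be its longest directed final part, possibly just $b$. Then $x$ is not on $R'$, and no call of $R$ $\push$-sends into $R'$ from outside.

Suppose that there is an uncertain call $e=xw$ with $w$ on $R'$. Choose $w$ nearest to $b$ and consider $R\sw R[w,b]c$. This is an $X$-witness unless $f=qw'$, where $R[x,q]$ is directed and $w'$ lies on $R[w,b]$. If $q=x$, then $w'\ne w$, contrary to the choice of $w$. If $q\ne x$, then the route $fR[w',b]c$ shows that $(q,b)$ is strongly critical, and $R[q,b]$ is a shorter counterexample.

So there is no such call. Take a minimal route $eP_2c$ from $x$ via $b$ and consider $\sw P_2Rc$. The element $f$ pushes $X$ to no agent of $R'$ and, by Note~\ref{note:short}, to no agent of $P_2$. So this pair is an $X$-witness, a contradiction.

\smallskip
Step 1 has three consequences.
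\begin{enumerate}[(1)]
\item \emph{If a directed route from $x$ via $b$ contains an uncertain call with caller $p\ne x$, then $x$ and $b$ lie in different components of $G-\{a,p\}$.} Otherwise the predecessor $q$ of $p$ on the route has a path to $b$ in $G-\{a,p\}$. Prefixing it with the call $qp$, traversed from $p$ to $q$, contradicts Step~1 for $(p,b)$.

\item \emph{If $eP_2c$ is a directed route from $x$ and $e$ is uncertain, then there is no call $wx$ with $w$ on $P_2$.} Such a call followed by $P_2[w,b]$ would contradict Step~1.

\item \emph{If $Q$ is a route from $x$ that is not directed, and $f$ is $\epsilon$ or an uncertain call, then $fQ$ does not push $X$ to $a$.} Otherwise $f=xw$ with $Q[w,a]$ directed. Let $Q$ go via $b'$. Then $(x,b')$ is strongly critical, so $Q[x,b']$ is directed by Step~1, and hence so is $Q$.
\end{enumerate}

For a critical pair $(x,b)$ call a path $R$ from $x$ to $b$ \emph{bad} if it does not push $X$ to $T_b$. If a bad path $R$ passes through $a$, then $R[x,a]c$ is also a bad path.

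\medskip\noindent
\emph{Step 2. Let $P$ be a directed route from $x$ via $b$ that contains an uncertain call with caller $p$, and let $R$ be a bad path from $x$ to $b$. Then $p$ lies on $R$, and $R[x,p]$ is directed and avoids $a$.}

If $R$ passes through $a$, replace it by $R[x,a]c$. It now suffices to show that $R$ pushes $X$ to $p$. Suppose not, so that $p\ne x$. Let $C$ be the component of $x$ in $G-\{a,p\}$, and let $eP_2c$ be a minimal route from $p$ via $b$. By (1), no agent of $P_2$ belongs to $C$ or is joined to $C$ by a call. Consider
\[
R\,P[x,p]\,\sw P_2c .
\]
The prefix $R\,P[x,p]$ pushes $X$ only to members of $C\cup\{p\}$, and possibly to $a$ if $a\notin T_b$. The element $f$ involves no agent of $C$ together with one of $P_2$, it does not involve $a$, and by Note~\ref{note:short} it does not $\push$-send from $p$ to $P_2$. So the pair is an $X$-witness, a contradiction.

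In the situation of Step 2 the pair $(p,b)$ is strongly critical. The path $R[p,b]$ pushes the secret of $p$ only to agents to which $R$ pushes $X$, so it is bad, and it has the same last call as $R$. We refer to replacing $x$ and $R$ by $p$ and $R[p,b]$ as \emph{shifting to $p$}.

\medskip\noindent
\emph{Step 3. If $(x,b)$ is critical, then every bad path $R=R_1c$ from $x$ to $b$ is harmless.}

Suppose not. Then some uncertain directed route from $x$ ends with the calls $rb$ and $c$, where $rb$ is uncertain or $R$ does not push $X$ to $r$. Shift to $r$ in the first case, and otherwise to the caller of any uncertain call of this route. After that one of two cases holds.

\smallskip\noindent
(a) There is an uncertain call $e=xb$. Then $R\sw c$ is an $X$-witness, unless $f=wb$ with $w\ne x$ and $R[x,w]$ directed. But then (1), applied to the route $R[x,w]fc$, contradicts the existence of the call $xb$.

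\smallskip\noindent
(b) There is no uncertain call $xb$, and there is a directed route $eP'gc$ from $x$ such that $e$ is uncertain, $g=rb$, and $R$ does not push $X$ to $r$. Choose a shortest such route, over all $r$.

The element $f$ does not join $x$ with an agent of $P'g$. Indeed, a call $wx$ is excluded by (2), the call $xb$ by assumption, and a call $xw$ with $w$ on $P'$ by the choice of the route. Further, $r$ is not on $R_1$. Otherwise $R_1[x,r]g$ would be directed by Step~1, and $R$ would push $X$ to $r$.

If $R_1$ is a single call, then $R\sw P'gc$ is an $X$-witness. Otherwise consider
\[
\sw P'\,R_1\,c\,g\,c ,
\]
which satisfies (W1). Under $\pp$ the following holds in both sequences. Before the last call of $R_1$ the partner of $a$ holds $X$. Before the first $c$ agent $a$ holds $X$ and $b$ does not. Before the second $c$ both hold $X$. This gives (W2).

The first sequence pushes $X$ to $b$ along $eP'g$. In the second, under $\push$, the calls of $P'$ do not move $X$, and $R_1$ avoids $r$ and $b$. So $b$ does not obtain $X$. If $a\in T_b$, then $R_1$ is not directed, as $R$ is bad, and by (3) agent $a$ does not obtain $X$ either. So (W3) holds, and we have an $X$-witness, a contradiction.

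\medskip\noindent
\emph{Step 4. If $(x,b)$ is critical and $R$ is a bad path from $x$ to $b$, then $o_1=\beta$ and the last call of $R$ is an own call.}

By shifting we may assume that $(x,b)$ is strongly critical. By Step~1, $R$ passes through $a$. Put $R_1=R[x,a]$ and $R_2=R[a,b]$. By Step~3, $R_1c$ is harmless.

Take a minimal route $eP_2c$ from $x$ via $b$. By Note~\ref{note:short} and (2), $f$ does not join $x$ with an agent of $P_2$. By harmlessness $e\neq xb$, and the predecessor of $b$ on this route lies on $R_1$. So $R_1$ has at least two calls, which gives (W1) for both pairs below.

If $o_1=\alpha$, consider $\sw P_2R_1c$. All its $\tau_1$-observations contain $X$. The second sequence does not push $X$ to $b$, and by (3) it does not push $X$ to $a$ if $a\in T_b$. So this is an $X$-witness. Hence $o_1=\beta$.

Suppose now that the set $W$ of the inner agents of $R_2$ is nonempty. No path from $x$ that begins with an uncertain call and avoids $a$ and $b$ can reach $W$. Otherwise follow it to its first agent $w\in W$ and continue along $R_2[w,b]$. By Step~1 the resulting path is directed. Together with $c$ it forms an uncertain directed route on which the predecessor of $b$ lies in $W$, and so not on $R_1$. This contradicts the harmlessness of $R_1c$.

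Consequently $P_2$ avoids $W$, and $f$ does not join $x$ with an agent of $W$. Consider
\[
\sw P_2\,R_1\,R_2\,c .
\]
Under $\pp$, in both sequences, the partner of $a$ holds $X$ before the last call of $R_1$, lacks it before the first call of $R_2$, and holds it before $c$. This gives (W2).

The first sequence pushes $X$ to $b$. In the second, under $\push$, no agent of $W\cup\{b\}$ holds $X$ after $fP_2R_1$. If $R_1$ is not directed, then by (3) neither does $a$, so $X$ never reaches $T_b$. If $R_1$ is directed, then $T_b=\{b\}$ and $R_2$ is not directed, because $R$ is bad, so again $X$ does not reach $T_b$. Thus we have an $X$-witness, a contradiction. Hence $R_2$ is a single call.

\medskip
Finally, let $R$ be a bad path for a critical pair $(x,b)$. By Step~4, $o_1=\beta$ and $R$ ends with an own call. By Step~3, $R[x,a]c$ is harmless. This path differs from $R$ at most in its last call, so $R$ is harmless too. This proves (B). \qed
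\end{proof}

Theorem~\ref{thm:main} now follows. Lemma~\ref{lem:suff} shows that its conditions are sufficient. If $(e,f)\in\pi_1\setminus\pi_2$, then $\sw$ is a witness. If the condition in Table~\ref{tab:main} fails, then a witness is provided by Lemma~\ref{lem:nec} for the first three rows, and by Lemmas~\ref{lem:mask} and~\ref{lem:B} for the last one.

\section{Applications}\label{sec:appl}

\subsection{Undirected and complete networks}

On symmetric networks the conditions become much simpler.

\begin{proposition}\label{prop:sym}
Let $N$ be symmetric. Then $\tau_1\subseteq\tau_2$ iff $\pi_1\subseteq\pi_2$ and one of the following holds:
\begin{enumerate}[(i)]
\item no pair is critical,
\item $d_1=d_2$ and $(o_1,o_2)\ne(\alpha,\beta)$,
\item $d_1=d_2$ and, for each critical pair $(x,b)$, every route from $x$ passes through $b$.
\end{enumerate}
\end{proposition}
\begin{proof}
If no pair is critical, then no route is fragile and all conditions in Table~\ref{tab:main} hold. Suppose that $d_1\ne d_2$ and $(x,b)$ is critical, and take a fragile route $P$ from $x$ via $b$. The condition in the second row fails. In the third row (F) fails, because $P$ remains fragile when its last call is reversed. In the last row (B) fails for the path obtained from $P[x,b]$ by reversing its first call.

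For $d_1=d_2$, condition (S) is equivalent to $(iii)$. Indeed, each route becomes a $d_1$-route by reversing some of its calls, and a call joining $x$ and $a$ is a route that avoids $b$. \qed
\end{proof}

In particular, on an undirected tree the two observances yield the same relation, whatever the privacy and direction.

\begin{corollary}\label{cor:complete}
On the complete network, $\tau_1\subseteq\tau_2$ iff $\pi_1\subseteq\pi_2$ and either no call is uncertain, or $d_1=d_2$ and $(o_1,o_2)\ne(\alpha,\beta)$.
\end{corollary}
\begin{proof}
If an uncertain call $d_2$-sends from $x$ to $b$, then $(x,b)$ is critical and the route $xa$ avoids $b$. Now apply Proposition~\ref{prop:sym}. \qed
\end{proof}

For a standard $\pi_1$, on any network, either all external calls are uncertain or none is. On the complete network with $n\ge3$ none is uncertain exactly when $\pi_1=\obs$, or when $\pi_1=\syn$, $d_2=\pp$ and $n=3$. So Corollary~\ref{cor:complete} contains Theorem~1 of \cite{AGH}, including its exceptional case of three agents.

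\begin{example}
The anonymous caller proposed in \cite{AGH} is the privacy $\kappa$ that identifies the external calls with the same callee and keeps $\epsilon$ apart. Take the complete network. For $n=3$ we have $\kappa=\obs$. For $n\ge4$ we have $\obs\subsetneq\kappa\subsetneq\syn$, and under $\kappa$ each external call is uncertain for every direction. So the 24 types are then ordered as follows. The six types with privacy $\obs$ coincide and are least. Above them lie three mutually incomparable copies, one for each direction, of the product of the chains $\kappa<\syn<\asy$ and $\beta<\alpha$. \qed
\end{example}

Below, $m$ is the number of unordered pairs of agents joined by an external call, and a cycle has at least three agents.

\begin{corollary}\label{cor:five}
Let $N$ be symmetric and connected, and let $\tau_1,\tau_2$ be standard. If $m=0$, then $\tau_1\subseteq\tau_2$ always holds. If $m\ge1$, then $\tau_1\subseteq\tau_2$ iff $\pi_1\subseteq\pi_2$ and one of the following holds:
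\begin{enumerate}[(i)]
\item $\pi_1=\obs$,
\item $m=1$, $\pi_1=\syn$ and $d_2=\pp$,
\item $d_1=d_2$, and $(o_1,o_2)\ne(\alpha,\beta)$ or $a$ lies on no cycle.
\end{enumerate}
Consequently the 18 standard types form exactly five preorders on such networks.
\end{corollary}
\begin{proof}
For $m=0$ all relations are the identity. Let $m\ge1$. No call is uncertain exactly in the cases $(i)$ and $(ii)$. Otherwise all external calls are uncertain. By connectivity one of them involves a neighbour of $a$, so a critical pair exists. Some critical pair $(x,b)$ has a route from $x$ that avoids $b$ iff two neighbours of $a$ lie in one component of $G-a$, that is, iff $a$ lies on a cycle. So the criterion follows from Proposition~\ref{prop:sym}.

The preorder thus depends only on whether $m=0$, $m=1$ or $m\ge2$ and, for $m\ge1$, on whether $a$ lies on a cycle. The criterion distinguishes these five cases. They are realised by a star with centre $a$, the paths on three and four agents with $a$ at one end, and the complete networks on three and four agents. \qed
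\end{proof}

\subsection{The complexity of comparing call types}

The conditions of Theorem~\ref{thm:main} quantify over paths. We now show that they cannot be replaced by a polynomial-time test unless $\mathrm{P}=\mathrm{NP}$.

The \emph{two paths problem} asks, given a graph and distinct vertices $s_1,t_1,s_2,t_2$, whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. It is NP-complete for directed graphs \cite{FHW} and solvable in polynomial time for undirected graphs \cite{Shi}.

\begin{proposition}\label{prop:complexity}
Consider the problem of deciding whether $\tau_1\subseteq\tau_2$, given $N$, $a$, $\tau_1$ and $\tau_2$, with the privacies listed as partitions.
\begin{enumerate}[(i)]
\item The problem is coNP-complete. It is coNP-hard already for $\tau_1=(\pi,\push,\alpha)$ and $\tau_2=(\pi,\push,\beta)$, where $\pi$ identifies one call with $\epsilon$ and nothing else.
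\item It is solvable in polynomial time if $\pi_1$ is standard.
\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$ Views can be computed in polynomial time, so the witnesses of Theorem~\ref{thm:main} place the problem in coNP.

Given an instance of the directed two paths problem, take its vertices and a new vertex $a$ as the agents. Let $N$ consist of its arcs other than loops, together with $as_1$, $t_2a$ and $e=t_1s_2$. Let $\pi$ identify only $e$ and $\epsilon$. Every $\push$-route goes via $t_2$, so (S) fails iff some pair is fed, that is, iff $(s_1,t_2)$ is critical. This means that some $\push$-path from $s_1$ to $t_2$ avoids $a$ and contains $e$, which holds iff the two disjoint paths exist.

\smallskip\noindent
$(ii)$ The test $\pi_1\subseteq\pi_2$ is immediate. If no call is uncertain, all conditions in Table~\ref{tab:main} hold. Otherwise all external calls are uncertain and $\pi_1$-equivalent. Then $(x,b)$ is critical iff $x\ne b$, some $d_2$-path from $x$ to $b$ avoids $a$, and some call $d_2$-sends from $b$ to $a$. So the critical pairs and (S) are determined by reachability tests.

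For $d_2=\pp$, every route with an external call is now fragile. If it has just one, this follows from Note~\ref{note:short}. Otherwise its second call is a substitute of the first and does not involve the first agent. So (F) says that for each critical pair $(x,b)$ all calls joining $b$ and $a$ $d_1$-send to $a$, and all paths from $x$ to $b$ in $G-a$ are $d_1$-paths.

Further, no path is harmless. So for $o_2=\beta$, (B) says that for each critical pair $(x,b)$ all paths from $x$ to $b$ are $d_2$-paths. For $o_2=\alpha$ it says this of the paths from $x$ to $b$ in $G-a$ and from $x$ to $a$ in $G-b$.

Thus we only need to test, for given agents $x,y$ and a given call, whether some path from $x$ to $y$ in an undirected graph traverses this call against its direction, say from $p$ to $q$. This asks for disjoint paths from $x$ to $p$ and from $q$ to $y$. It is an instance of the undirected two paths problem or, if some of these agents coincide, at most a reachability test. \qed
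\end{proof}

\section{Conclusions}\label{sec:concl}

We determined when one call type is at least as informative for an agent as another, on every fixed network and for every privacy given by an equivalence relation on single calls and silence (Theorem~\ref{thm:main}). The classification of \cite{AGH} is the case of the complete network and the standard privacies (Corollary~\ref{cor:complete}). The comparison is tractable for the standard types and coNP-complete in general (Proposition~\ref{prop:complexity}).

Three questions remain. First, our proofs use that all calls have the same direction. We do not know whether witnesses of linear length that differ in one call still exist when each link has its own direction. Second, our privacies are memoryless. They do not cover outsiders whose perception depends on earlier calls, nor the reading of \cite{ADGH} in which an outsider notes that at most one call took place. Third, we allowed all call sequences over the network. Common knowledge of a protocol \cite{AGH,DGKP} may exclude our witnesses, many of which repeat calls, and it would be useful to know which further inclusions then appear.

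\begin{thebibliography}{99}

\bibitem{AGH16}
K.~R. Apt, D.~Grossi, and W.~van der Hoek.
Epistemic protocols for distributed gossiping.
In \emph{Proc. TARK 2015}, EPTCS 215, 2016. arXiv:1606.07516.

\bibitem{AGH}
K.~R. Apt, D.~Grossi, and W.~van der Hoek.
When are two gossips the same? Types of communication in epistemic gossip protocols.
arXiv:1807.05283, 2018. Shorter version in \emph{Proc. LPAR-22}.

\bibitem{AW16}
K.~R. Apt and D.~Wojtczak.
On decidability of a logic of gossips.
In \emph{Proc. JELIA 2016}, LNCS 10021. Springer, 2016.

\bibitem{AW19}
K.~R. Apt and D.~Wojtczak.
Open problems in a logic of gossips.
In \emph{Proc. TARK 2019}. arXiv:1907.09097.

\bibitem{ADGH}
M.~Attamah, H.~van Ditmarsch, D.~Grossi, and W.~van der Hoek.
Knowledge and gossip.
In \emph{Proc. ECAI 2014}, pages 21--26. IOS Press, 2014.

\bibitem{CDF}
G.~Cignarale, H.~van Ditmarsch, S.~Felber, M.~Gattinger, H.~Rincon Galeana, and V.~Sundararajan.
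Self-correcting gossip protocols.
arXiv:2605.05801, 2026.

\bibitem{DEPRS}
H.~van Ditmarsch, J.~van Eijck, P.~Pardo, R.~Ramezanian, and F.~Schwarzentruber.
Dynamic gossip.
arXiv:1511.00867, 2015.

\bibitem{DGKP}
H.~van Ditmarsch, M.~Gattinger, L.~B. Kuijer, and P.~Pardo.
Strengthening gossip protocols using protocol-dependent knowledge.
arXiv:1907.12321, 2019.

\bibitem{DHK}
H.~van Ditmarsch, W.~van der Hoek, and L.~B. Kuijer.
The logic of gossiping.
\emph{Artificial Intelligence}, 286:103306, 2020.

\bibitem{FHW}
S.~Fortune, J.~Hopcroft, and J.~Wyllie.
The directed subgraph homeomorphism problem.
\emph{Theoretical Computer Science}, 10(2):111--121, 1980.

\bibitem{HHL}
S.~M. Hedetniemi, S.~T. Hedetniemi, and A.~L. Liestman.
A survey of gossiping and broadcasting in communication networks.
\emph{Networks}, 18(4):319--349, 1988.

\bibitem{Shi}
Y.~Shiloach.
A polynomial solution to the undirected two paths problem.
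\emph{Journal of the ACM}, 27(3):445--456, 1980.

\end{thebibliography}

\end{document}
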